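\documentclass[11pt, letterpaper]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\DeclareMathOperator{\esssup}{esssup}
\DeclareMathOperator{\ARL}{ARL}

\newtheorem{thm}{Theorem}[section]
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title[Byzantine Fault Tolerant Quickest Change Detection]{An Elementary Analysis of Byzantine Fault Tolerant Quickest Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Bayraktar and Lai on quickest change detection with a compromised sensor. The theorem bounds the worst-case delay of the second-alarm scheme by a multiple of the logarithm of its average run length (ARL) to false alarm. Our proof applies Markov's inequality at deterministic times, once before the change and once after it, with the same exponential moment on both occasions. It needs no stochastic calculus, martingales or renewal theory. One argument covers continuous and discrete time, for the distributed and the group-wise schemes, and in each case it gives half of the original pre-log factor.
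\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Quickest change detection concerns a stream of data whose law switches at an unknown moment. The observer wants to react soon after the switch while rarely reacting before it \cite{PH}. Under Lorden's criterion \cite{Lorden}, the standard tool is Page's cumulative sum (CUSUM) test \cite{Page}, whose delay is logarithmic in the average run length (ARL) to false alarm.

When the data come from a network, some sensors may be under hostile control. Bayraktar and Lai \cite{BL} studied $N\geq 3$ sensors, one of which may report anything. Their second-alarm scheme runs one CUSUM per sensor and stops when two of them have fired. Their main result is that its delay remains logarithmic in the ARL under every attack, both for Brownian and for discrete-time observations \cite[Theorems 3.2 and 4.1]{BL}. The pre-log factor is $2/D$, where $D$ is the Kullback--Leibler information of one sensor per unit time. The Brownian proof rests on a series for the law of the CUSUM stopping time \cite{MAPA} and on its asymptotic analysis in \cite{HZP}. The discrete-time proof rests on a limit law for the false alarm time \cite{Khan} and on renewal-theoretic expansions \cite{Tar}.

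Later work offers shorter routes, one for each model. In continuous time, the shortest we know goes through Zhang, Rodosthenous and Hadjiliadis \cite[Propositions 3.1 and 3.2]{ZRH}. Their estimates give the theorem once the delay of the second alarm is bounded by the sum of two individual delays. They use It\^o's formula for the reflected log-likelihood ratio and optional sampling. In discrete time, Fellouris, Bayraktar and Lai \cite{FBL} found the exact pre-log factor $1/D$, assuming only $0<D<\infty$. They treat the delay by a regeneration argument and a lemma on the simultaneous first passage of several random walks. They treat false alarms by asymptotic exponentiality, although a maximal inequality and a union bound, used elsewhere in their paper, suffice for the lower bound on the ARL. They also give more efficient schemes, which Huang, Huang and Lin \cite{HHL} proved to be first-order optimal.

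Here we replace both routes by one calculation. Let $u$ be the log-likelihood ratio of an honest sensor over $k$ units of time, and let $0<\theta<1$. The pre-change mean of $e^{\theta u}$ and the post-change mean of $e^{-(1-\theta)u}$ are the same number $\rho^k$, with $\rho<1$. Markov's inequality turns the first mean into a bound on false alarms and the second into a bound on the delay. In each case it only remains to sum a geometric series. Letting $\theta\uparrow1$ gives the pre-log factor $1/D$; see Theorems~\ref{thm:con} and~\ref{thm:dis}. The gap between $1/D$ and $2/D$ absorbs every additive constant, so the bounds of \cite{BL} follow as stated there. Their group-wise bounds are special cases; see Theorems~\ref{thm:gcon} and~\ref{thm:gdis}.

The individual tools are classical. The number $\rho$ and the two tail bounds are Chernoff's \cite{Chernoff}; see \cite{HV} for a use of such a bound on the delay of a CUSUM test. Summing Chernoff bounds over time windows, and reaching continuous time through fluctuations on unit intervals, are familiar in queueing theory \cite{Chang,DO}. The passage from a false alarm probability that is linear in time to a bound on the ARL appears in \cite{FBL}. Our contribution is to observe that these tools alone prove the theorem in both models.

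Section~\ref{sec:model} fixes the notation. Section~\ref{sec:Brownian} gives the proof for Brownian observations, and Section~\ref{sec:Discrete} checks its inputs in discrete time.

\section{Problem Formulation}\label{sec:model}

We use the setting of \cite{BL}. There are $N\geq3$ sensors with independent signals. Sensor $n$ observes $\xi^{(n)}$ and reports $\bar\xi^{(n)}$, and $(\mathcal F_t)$ is the filtration generated by the reports. All sensors are honest, meaning that $\bar\xi^{(n)}=\xi^{(n)}$, except for one with an unknown index $n^c$, which follows an attack strategy $\mathfrak s$. The signals change at a deterministic unknown time $\tau$. A stopping time $T$ is judged by
\begin{equation*}
d(T)=\sup_{\tau,n^c,\mathfrak s}\esssup E_{\tau,n^c,\mathfrak s}\big[(T-\tau)^+\mid\mathcal F_\tau\big],
\qquad
\ARL(T)=\inf_{n^c,\mathfrak s}E_{\infty,n^c,\mathfrak s}[T].
\end{equation*}
The symbols $P_\infty,E_\infty$ and $P_0,E_0$ refer to a single honest sensor with $\tau=\infty$ and $\tau=0$, respectively.

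For $s\leq t$, let $u^{(n)}(s,t)$ be the log-likelihood ratio of the reports of sensor $n$ on $(s,t]$. In the Brownian motion model, $\xi^{(n)}_t=\mu(t-\tau)^++W^{(n)}_t$ for a standard Brownian motion $W^{(n)}$ and a constant $\mu\neq0$, and
\begin{equation*}
u^{(n)}(s,t)=\mu\big(\bar\xi^{(n)}_t-\bar\xi^{(n)}_s\big)-\tfrac12\mu^2(t-s).
\end{equation*}
In the discrete-time model, all times are integers. The observations are independent, with density $f_0$ up to time $\tau$ and density $f_1$ afterwards, and
\begin{equation*}
u^{(n)}(s,t)=\sum_{l=s+1}^{t}\log\frac{f_1(\bar\xi^{(n)}_l)}{f_0(\bar\xi^{(n)}_l)}.
\end{equation*}
We require only that the attacker cannot see the future: the increments $u^{(n)}(s,t)$, $\tau\leq s\leq t$, of the honest sensors are, as a family, independent of $\mathcal F_\tau$. This holds for the strategies of \cite{BL}.

Given $h>0$, the CUSUM of sensor $n$ fires at
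\begin{equation*}
T_h^{(n)}=\inf\{t\geq0: y^{(n)}_t\geq h\},\qquad y^{(n)}_t=\sup_{0\leq s\leq t}u^{(n)}(s,t).
\end{equation*}
The second-alarm time $T_h$ is the second smallest of $T_h^{(1)},\dots,T_h^{(N)}$. We use nothing about the firing time of the compromised sensor. Throughout, $o(1)$ refers to $h\to\infty$ with $N$ and the signal model fixed. We omit the superscript $(n)$ when discussing one honest sensor.

\section{Continuous-time Brownian Motion Model}\label{sec:Brownian}

We first treat the second-alarm scheme and then deduce the result for its group-wise version.

\subsection{The Fully Distributed Scheme}

Inequality~\eqref{eq:BL} below is \cite[Theorem 3.2]{BL}, with its $o(1)$ term removed.

\begin{thm}\label{thm:con}
As $h\to\infty$, we have $\ARL(T_h)\to\infty$ and
\begin{equation}\label{eq:main}
d(T_h)\leq\left(\frac{2}{\mu^2}+o(1)\right)\log\ARL(T_h).
\end{equation}
In particular, for all sufficiently large $h$,
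\begin{equation}\label{eq:BL}
d(T_h)\leq\frac{4}{\mu^2}\left(\log\ARL(T_h)+\log\frac{(N-1)\mu^2}{2}-1\right).
\end{equation}
\end{thm}

\begin{proof}
Fix $\theta\in(0,1)$ and put $\rho=e^{-\theta(1-\theta)\mu^2/2}<1$. The Gaussian moment generating function gives
\begin{equation}\label{eq:rho}
E_\infty\big[e^{\theta u(0,k)}\big]=E_0\big[e^{-(1-\theta)u(0,k)}\big]=\rho^k,\qquad k=0,1,2,\dots
\end{equation}
To round times to integers, let $\omega_0=0$ and $\omega_i=\max_{i-1\leq s\leq t\leq i}u(s,t)\geq0$ for $i\geq1$. Under $P_\infty$ we have $\omega_1\leq2|\mu|\max_{t\leq1}|W_t|$, and this maximum has Gaussian tails by the reflection principle. Hence
\begin{equation}\label{eq:A}
A=E_\infty[e^{\omega_1}]<\infty.
\end{equation}

\emph{False alarms.} If an honest sensor fires by an integer time $k$, then $u(s,t)\geq h$ for some $0\leq s<t\leq k$. Taking $j=\lceil t\rceil-1$ and $i=\min\{\lceil s\rceil,j\}$, we get integers $0\leq i\leq j<k$ with
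\begin{equation*}
\omega_i+u(i,j)+\omega_{j+1}\geq h.
\end{equation*}
The three terms come from disjoint time intervals, so they are independent. By Markov's inequality, for fixed $i$ and $j$ this event has $P_\infty$-probability at most $e^{-\theta h}A^2\rho^{j-i}$. Of any two sensors that fire, at least one is honest. Summing over the honest sensors and over $i,j$ therefore gives, for every attack,
\begin{equation*}
P_{\infty,n^c,\mathfrak s}(T_h\leq k)\leq pk,\qquad\text{where } p=\frac{(N-1)A^2}{1-\rho}\,e^{-\theta h}.
\end{equation*}
Since $1+T_h\geq\sum_{k\geq0}\mathbf 1\{T_h>k\}$, it follows that
\begin{equation}\label{eq:arl}
1+\ARL(T_h)\geq\sum_{k\geq0}(1-pk)^+\geq\frac1{2p}=\frac{1-\rho}{2(N-1)A^2}\,e^{\theta h}.
\end{equation}

\emph{Delay.} Choose two honest sensors. If $T_h>\tau+1+k$, then one of them has not fired by that time, so its increment $u(\tau+1,\tau+1+k)$ is below $h$. For each of the two sensors, this increment is independent of $\mathcal F_\tau$ and has the $P_0$-law of $u(0,k)$. By Markov's inequality and~\eqref{eq:rho},
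\begin{equation*}
P_{\tau,n^c,\mathfrak s}(T_h>\tau+1+k\mid\mathcal F_\tau)\leq2e^{(1-\theta)h}\rho^k=2\rho^{\,k-h/D_\theta},
\qquad\text{where } D_\theta=\frac{\log(1/\rho)}{1-\theta}.
\end{equation*}
We sum over $k\geq0$, using the trivial bound $1$ when $k<h/D_\theta$:
\begin{equation}\label{eq:delay}
d(T_h)\leq1+\sum_{k\geq0}\min\big\{1,\,2\rho^{\,k-h/D_\theta}\big\}\leq\frac{h}{D_\theta}+2+\frac{2}{1-\rho}.
\end{equation}

By~\eqref{eq:arl} and~\eqref{eq:delay}, we have $\ARL(T_h)\to\infty$ and
\begin{equation}\label{eq:ratio}
\limsup_{h\to\infty}\frac{d(T_h)}{\log\ARL(T_h)}\leq\frac1{\theta D_\theta}.
\end{equation}
Here $D_\theta=\theta\mu^2/2$, so letting $\theta\uparrow1$ proves~\eqref{eq:main}. The right side of~\eqref{eq:BL} exceeds that of~\eqref{eq:main} by $(2/\mu^2+o(1))\log\ARL(T_h)$, which is positive for large $h$. This proves~\eqref{eq:BL}.
\end{proof}

\begin{rmk}
For~\eqref{eq:BL} alone, no limit in $\theta$ is needed. With $\theta=3/4$, the right side of~\eqref{eq:ratio} is $32/(9\mu^2)<4/\mu^2$.
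\end{rmk}

\begin{rmk}
Estimates~\eqref{eq:arl} and~\eqref{eq:delay} hold for every $h>0$, but their constants are crude. For choosing a threshold in practice, the bound $\ARL(T_h)\geq 2(e^h-h-1)/((N-1)\mu^2)$, which follows from \cite[Proposition 3.2]{ZRH}, is preferable. The proof shows that the theorem does not depend on such precision.
\end{rmk}

\begin{rmk}
Suppose that up to $M<N/2$ sensors are compromised and that the fusion center waits for $M+1$ alarms. Any $M+1$ sensors include an honest one, and at least $M+1$ sensors are honest. So~\eqref{eq:main} holds by the same proof, with the factors $N-1$ and $2$ in the two union bounds replaced by $N$ and $M+1$.
\end{rmk}

\subsection{The Group-Wise Scheme}\label{sec:group}

As in \cite{BL}, let $N$ be a multiple of $3$ and split the sensors into groups $\mathcal G_1,\mathcal G_2,\mathcal G_3$ of equal size. Group $\mathcal G_i$ runs a CUSUM with threshold $h$ on the increments $\sum_{n\in\mathcal G_i}u^{(n)}(s,t)$. Let $T_h^G$ be the second smallest of the three firing times. The next statement contains \cite[Theorem 3.7]{BL}.

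\begin{thm}\label{thm:gcon}
We have $d(T_h^G)\leq\big(6/(N\mu^2)+o(1)\big)\log\ARL(T_h^G)$, and for all sufficiently large $h$,
\begin{equation*}
d(T_h^G)\leq\frac{12}{N\mu^2}\left(\log\ARL(T_h^G)+\log\frac{N\mu^2}{3}-1\right).
\end{equation*}
\end{thm}

\begin{proof}
Regard $\mathcal G_i$ as one sensor reporting $\sqrt{3/N}\sum_{n\in\mathcal G_i}\bar\xi^{(n)}$. Two of these three sensors are honest, with post-change drift $\mu\sqrt{N/3}$, and their increments after $\tau$ are independent of $\mathcal F_\tau$. The second-alarm time of the three is $T_h^G$. Thus the proof of Theorem~\ref{thm:con} applies with $(N,\mu)$ replaced by $(3,\mu\sqrt{N/3})$.
\end{proof}

\section{Discrete-time Model}\label{sec:Discrete}

Let $Z=u(0,1)$ be the log-likelihood ratio of one honest observation, and let $D=D(f_1\|f_0)=E_0[Z]$. We assume only that $0<D<\infty$. The second moment condition of \cite{BL} is not needed.

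\subsection{The Fully Distributed Scheme}

The discrete CUSUM statistic of \cite{BL} is $\max_{1\leq s\leq t}u(s,t)$, which leaves out $s=0$. The following result holds under either convention.

\begin{thm}\label{thm:dis}
As $h\to\infty$, we have $\ARL(T_h)\to\infty$ and
\begin{equation}\label{eq:maind}
d(T_h)\leq\left(\frac1D+o(1)\right)\log\ARL(T_h).
\end{equation}
In particular, for each real constant $c$ and all sufficiently large $h$,
\begin{equation}\label{eq:BLd}
d(T_h)\leq\frac2D\big(\log\ARL(T_h)+c\big).
\end{equation}
\end{thm}

\begin{proof}
By independence, \eqref{eq:rho} holds with $\rho=\int f_1^\theta f_0^{1-\theta}$. We have $\rho>0$ because $D<\infty$. Since $f_0\neq f_1$, the weighted arithmetic--geometric mean inequality gives $\rho<\int(\theta f_1+(1-\theta)f_0)=1$. Condition~\eqref{eq:A} holds because $A=E_\infty[\max\{1,e^Z\}]\leq2$.

Apart from these two facts and the independent increments, the derivation of~\eqref{eq:arl}--\eqref{eq:ratio} used two properties of an honest CUSUM. It cannot fire by time $k$ unless $u(s,t)\geq h$ for some $0\leq s<t\leq k$, and it has fired by time $t$ if $u(\tau+1,t)\geq h$. Both hold under either convention. So $\ARL(T_h)\to\infty$ and~\eqref{eq:ratio} holds.

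It remains to let $\theta\uparrow1$. With $\varepsilon=1-\theta$,
\begin{equation*}
D_\theta\geq\frac{1-\rho}{\varepsilon}=E_0\left[\frac{1-e^{-\varepsilon Z}}{\varepsilon}\right].
\end{equation*}
The integrand is integrable and increases to $Z$ as $\varepsilon\downarrow0$. By monotone convergence the right side tends to $D$, which proves~\eqref{eq:maind}. Inequality~\eqref{eq:BLd} follows because $\log\ARL(T_h)\to\infty$.
\end{proof}

\begin{rmk}
Theorem 4.1 of \cite{BL} is~\eqref{eq:BLd}, with an extra $o(1)$, for the value
\begin{equation*}
c=\log\big((e^{N-1}-1)R_1^2D\big)+\beta_1+\kappa_1.
\end{equation*}
Here $R_1>0$, $\beta_1$ and $\kappa_1$ are renewal-theoretic constants that do not depend on $h$. Since $c$ is arbitrary in~\eqref{eq:BLd}, their values play no role.
\end{rmk}

\subsection{The Group-Wise Scheme}

Define $T_h^G$ as in Section~\ref{sec:group}. Theorem 4.2 of \cite{BL} is the second inequality below, with an extra $o(1)$, for one particular value of $c$.

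\begin{thm}\label{thm:gdis}
We have $d(T_h^G)\leq\big(3/(ND)+o(1)\big)\log\ARL(T_h^G)$. For each real constant $c$ and all sufficiently large $h$,
\begin{equation*}
d(T_h^G)\leq\frac{6}{ND}\big(\log\ARL(T_h^G)+c\big).
\end{equation*}
\end{thm}

\begin{proof}
Regard each group as one sensor with the product densities $f_0^{\otimes N/3}$ and $f_1^{\otimes N/3}$, whose Kullback--Leibler information is $ND/3$. Two of these three sensors are honest, and their increments after $\tau$ are independent of $\mathcal F_\tau$. Thus the proof of Theorem~\ref{thm:dis} applies with $(N,D)$ replaced by $(3,ND/3)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BL}
E.~Bayraktar and L.~Lai, \emph{Byzantine fault tolerant distributed quickest change detection}, SIAM J. Control Optim., 53 (2015), pp.~575--591. Theorem numbers refer to arXiv:1306.2086.

\bibitem{Chang}
C.-S.~Chang, \emph{Stability, queue length, and delay of deterministic and stochastic queueing networks}, IEEE Trans. Automat. Control, 39 (1994), pp.~913--931.

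\bibitem{Chernoff}
H.~Chernoff, \emph{A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations}, Ann. Math. Statist., 23 (1952), pp.~493--507.

\bibitem{DO}
N.~G.~Duffield and N.~O'Connell, \emph{Large deviations and overflow probabilities for the general single-server queue, with applications}, Math. Proc. Cambridge Philos. Soc., 118 (1995), pp.~363--374.

\bibitem{FBL}
G.~Fellouris, E.~Bayraktar, and L.~Lai, \emph{Efficient Byzantine sequential change detection}, IEEE Trans. Inform. Theory, 64 (2018); arXiv:1609.02661.

\bibitem{HZP}
O.~Hadjiliadis, H.~Zhang, and H.~V.~Poor, \emph{One shot schemes for decentralized quickest change detection}, IEEE Trans. Inform. Theory, 55 (2009), pp.~3346--3359.

\bibitem{HHL}
Y.-C.~Huang, Y.-J.~Huang, and S.-C.~Lin, \emph{Asymptotic optimality in Byzantine distributed quickest change detection}, arXiv:1909.02686.

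\bibitem{HV}
Y.-H.~Huang and V.~V.~Veeravalli, \emph{High probability latency sequential change detection over an unknown finite horizon}, arXiv:2408.05817.

\bibitem{Khan}
R.~A.~Khan, \emph{Detecting changes in probabilities of a multi-component process}, Sequential Anal., 14 (1995), pp.~375--388.

\bibitem{Lorden}
G.~Lorden, \emph{Procedures for reacting to a change in distribution}, Ann. Math. Statist., 42 (1971), pp.~1897--1908.

\bibitem{MAPA}
M.~Magdon-Ismail, A.~F.~Atiya, A.~Pratap, and Y.~S.~Abu-Mostafa, \emph{On the maximum drawdown of a Brownian motion}, J. Appl. Probab., 41 (2004), pp.~147--161.

\bibitem{Page}
E.~S.~Page, \emph{Continuous inspection schemes}, Biometrika, 41 (1954), pp.~100--115.

\bibitem{PH}
H.~V.~Poor and O.~Hadjiliadis, \emph{Quickest Detection}, Cambridge University Press, 2008.

\bibitem{Tar}
A.~G.~Tartakovsky, \emph{Asymptotic performance of a multichart CUSUM test under false alarm probability constraint}, in Proc. 44th IEEE Conference on Decision and Control, 2005, pp.~320--325.

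\bibitem{ZRH}
H.~Zhang, N.~Rodosthenous, and O.~Hadjiliadis, \emph{Robustness of the $N$-CUSUM stopping rule in a Wiener disorder problem}, Ann. Appl. Probab., 25 (2015), pp.~3405--3433.

\end{thebibliography}

\end{document}
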